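# How Far Back to Reset: Nested Reset-and-Discard for Multi-Step Tasks with Inherited Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset-and-Discard (ReD) avoids the diminishing returns of repeated sampling by leaving a hard problem for a fresh one. Inside a long proof or software project no step can be skipped, and a step inherits its difficulty from earlier choices. We study a model in which each solved step adds an independent hidden debt $D_\ell\in[0,\infty]$ to the mean number of attempts needed $\ell$ steps later. Each step is verified exactly, and its pass@1 is bounded away from zero.

We derive a recursion that bounds the cost of $n$ steps from below for every policy, even one that is told the cause of each failure. We then construct a single policy, built on nested resets, that sees only successes and failures and knows none of the distributions. It meets the bound up to a power that depends only on pass@1. Its cost is linear when $\sum_\ell\mathbb E\min(D_\ell,\ell)<\infty$, and otherwise no policy has linear cost. For power-law debts with exponent in $(0,1)$ and a frequency that does not increase with the lag, it is optimal up to a factor independent of $n$. For dead ends whose frequency decays as $\ell^{-1-\beta}$, with $0<\beta<1$, the optimal cost is $\exp\Theta(n^{(1-\beta)/2})$, while beam search and particle methods with the same information need $\exp\Omega(n^{1-\beta})$.

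## 1 Introduction

When answers can be checked automatically, a large language model (LLM) can be sampled until it succeeds. The fraction of problems still unsolved after $k$ attempts, $1-\text{pass@}k$, often decays as $k^{-\alpha}$ with $0<\alpha<1$ [1,2]. Meir et al. [3] worked out what this means for a workload. Solve-to-completion (STC), which stays on each problem until it is solved, covers only about $t^\alpha$ problems in $t$ attempts. Their Reset-and-Discard (ReD) policy moves on after every failure, and on an unlimited pool its coverage grows linearly.

This gain depends on being allowed to skip problems. An agent that builds a program or a formal proof has to complete every step. Its only way to obtain a fresh version of a hard step is to give up some earlier work and do it differently. It does not know which earlier choice is responsible, and the repair can run into hard steps of its own. Can resetting still remove diminishing returns, and how far back should it go?

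Earlier work answers related questions. Luby, Sinclair and Zuckerman [4] found a universal schedule for restarting from scratch, and the theory of first passage under restart [5] also returns the process to its initial state. Backjumping [6] returns to the cause of a conflict when that cause can be identified. Aupy et al. [7] optimized checkpoints against errors whose detection delay is exponential or short. For LLMs, the guarantees for stochastic backtracking [8] and particle filtering [9] assume a verifier that approximates the future value of a partial solution. Azarmehr, Behnezhad and Ghafari [10] found the optimal rewinding policy for fully observed states, and showed that adversarially perturbed observations can force exponential cost. Here the verifier says nothing about the future, and both the severity and the delay of a bad choice can be heavy-tailed.

We introduce **nested ReD**. When a step keeps failing, it discards longer and longer final segments of the work and rebuilds each by the same procedure. In a model with independent, additive debts, we establish four results:

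1. An explicit recursion bounds the cost of every policy from below.
2. One policy, which knows no distributions, is within a power of this bound. The power depends only on the pass@1 of a step.
3. The convergence of a single series decides whether linear cost is possible, and the same policy has linear cost whenever any policy does.
4. For power laws we find the optimal growth rates. When dead ends surface late, nested resets take a square root in the exponent of the cost compared with forward search.

Section 2 explains the mechanism on an example. Section 3 defines the model and states the lower bound. Section 4 presents the policy and its guarantees, Section 5 treats power-law lags, and Section 6 discusses limitations. All proofs are in the Supplementary Notes.

## 2 An illustrative example

An agent builds a service in 100 steps, each with its own tests. At step 30 it chooses a data format. The tests pass, but this format makes step 50 nearly impossible.

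STC spends the rest of its budget on step 50. Restarting from scratch removes the bad format, but it also exposes 29 sound steps to new mistakes. Beam search may have lost all alternatives to the format by step 50, because nothing distinguished it from them earlier.

Nested ReD first retries step 50. It then redoes the last step, then the last few, and so on. It retries step 50 for longer after each reset, so that the effort spent retrying keeps pace with the effort spent rebuilding. A mild obstacle is overcome by retries. A severe one is removed once a reset reaches step 30.

This suggests a rule for the cost. Let $U(\ell)$ be the cost of building $\ell$ steps. An obstacle that needs $D$ retries and originates $\ell$ steps back should cost about $\min(D,U(\ell))$. Adding these costs over $\ell$ should give the cost of one more step. The rule ignores that the cause is hidden, that tolerated obstacles are met again in later repairs, and that a policy may keep many branches alive. The theorems below say how accurate it nevertheless is.

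## 3 Mapping inherited difficulty to cost

### 3.1 The model

A task has $n$ steps. Verified partial solutions form a tree, in which a node of depth $d$ solves steps $1,\dots,d$. Initially only the root, of depth 0, exists.

Every non-root node $u$ carries hidden **debts** $D_{u,1},D_{u,2},\ldots\in[0,\infty]$. If $u$ has depth $d$, then $D_{u,\ell}$ falls on step $d+\ell$. All debts are independent, and $D_{u,\ell}$ has the law of a variable $D_\ell$. Below, $D_1,D_2,\dots$ are also independent.

An attempt at a node $v$ costs one unit. Let $u_1=v,u_2,\dots,u_d$ be the non-root nodes on the path from $v$ to the root. Given the debts, attempts are independent and succeed with probability

$$
p(v)=\frac{1}{1+\sum_{\ell=1}^{d}D_{u_\ell,\ell}}. \tag{1}
$$

Each success creates a new child of $v$ with fresh debts. Debts therefore add to the mean number of attempts, and an infinite debt is a dead end. The root has $p=1$ and supplies fresh starting points.

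A policy may attempt any existing node at any time. Its cost $T_n$ is the number of attempts until a node of depth $n$ exists. This is the inverse view of coverage@cost [3], which counts the problems solved at a given cost. We consider two kinds of policy:

- A **blind** policy knows $n$ and sees only which attempts succeed.
- An **informed** policy also knows all the laws. Whenever a node $v$ is created, it is shown every term of the sum in (1). It thus knows how hard the next step is and why, but not the debts on steps that this branch has yet to reach.

Every blind policy is a special case of an informed one, and "every policy" will mean every informed policy.

Our standing assumption is that the pass@1 of a step with fresh debts stays bounded away from zero:

$$
\rho:=\mathbb E\Big[\frac1{1+Y}\Big]>0,\qquad Y:=\sum_{\ell\ge1}D_\ell . \tag{2}
$$

If $D_\ell=0$ for $\ell\ge2$, then $p=1/(1+D_1)$ can follow any difficulty distribution with positive mean. After the first step, STC is then the renewal process of [3].

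### 3.2 A lower bound for every policy

Define

$$
G_\ell(x)=\mathbb E\min(D_\ell,x).
$$

For a problem with $p=1/(1+D_\ell)$, the sum $\sum_{k=1}^{\tau}(1-\text{pass@}k)$ lies between $G_\ell(\tau)/2$ and $G_\ell(\tau)$. So $G_\ell$ plays the role of the function $G$ in [3]. Define $U$ by $U(0)=0$ and

$$
U(m+1)-U(m)=1+\rho\sum_{\ell=1}^{m}G_\ell\big(U(\ell)\big). \tag{3}
$$

**Theorem 1.** *In the model (1)–(2), every informed policy satisfies*

$$
\mathbb E[T_n]\ge U(n),\qquad \Pr(T_n\le t)\le \frac{t}{U(n)}\quad\text{for every budget }t.
$$

The proof, in Supplementary Note 1, assigns a value to the whole search tree and shows that no attempt raises it by more than one on average.

## 4 Nested ReD approaches the lower bound

### 4.1 The procedure

Fix reset lengths $0=r_0\le r_1\le r_2\le\cdots$. Given a node $u$ of depth $j\le i$, the procedure $\mathrm{Extend}(u,i)$ returns a descendant of depth $i$.

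1. If $j=i$, return $u$.
2. Set $v\leftarrow\mathrm{Extend}(u,i-1)$ and $w\leftarrow i-1-j$.
3. For stages $k=0,1,2,\dots$:
   - **Reset.** Let $v'$ be the ancestor of $v$ at distance $\min(r_k,w)$. Discard the path below $v'$ and set $v\leftarrow\mathrm{Extend}(v',i-1)$.
   - **Try.** Make attempts at $v$. If the stage accepts, return a child of $v$.

A run of nested ReD is the call $\mathrm{Extend}(\text{root},n)$. We use two acceptance rules. A *patient* stage makes up to $\tau_k$ attempts and accepts at the first success. A *testing* stage estimates $p(v)$ and accepts if the estimate is high enough.

The *universal* policy interleaves runs with different parameters, in the manner of [4]. It is specified in Supplementary Note 5.

### 4.2 One policy for all distributions

In Theorems 2 and 3, the constants hidden in $O$, $\Theta$ and $\asymp$ may depend on the laws of the debts, but not on $n$.

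**Theorem 2.** *The universal policy is blind, and it has the following properties in every model satisfying (1)–(2).*

**(a) All laws.** *For an absolute constant $C$,*

$$
\mathbb E[T_n]\le\big(2U(n)\big)^{C/\rho^2}.
$$

**(b) Linear cost.** *We have $\mathbb E[T_n]=O(n)$ if*

$$
\sum_{\ell\ge1}\mathbb E\min(D_\ell,\ell)<\infty. \tag{4}
$$

*If (4) fails, then $U(n)/n\to\infty$, so no informed policy has linear cost.*

**(c) Power-law debts.** *Let $0<\alpha<1$ and let $\pi_\ell$ be nonincreasing. Suppose that, uniformly in $\ell\ge1$ and $x\ge0$,*

$$
\Pr(D_\ell>x)\asymp\pi_\ell(1+x)^{-\alpha}. \tag{5}
$$

*Then*

$$
\mathbb E[T_n]\asymp U(n)\asymp n\Big(1+\sum_{\ell\le n}\pi_\ell\,\ell^{1-\alpha}\Big)^{1/\alpha}.
$$

Condition (4) charges each obstacle the smaller of its severity and its age. The series only has to converge, however large its sum. Under (4) or (5), a perfect diagnosis of every failure improves the cost by at most a factor independent of the length of the task.

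## 5 Growth of the cost for power-law lags

Suppose that the frequency of debts decays as $\pi_\ell\asymp\ell^{-1-\beta}$, with $\beta>0$. Under (5), every step after the first has $1-\text{pass@}k\asymp k^{-\alpha}$. STC then typically needs about $n^{1/\alpha}$ attempts, whatever the value of $\beta$, while the optimal cost is given by Theorem 2(c).

The most severe debts are dead ends, for which $D_\ell\in\{0,\infty\}$. Call a policy *forward* if the depth of the node it attempts never decreases, except when it discards everything and restarts from the root. Beam search, particle filters and best-of-$N$ sampling can all be run as forward policies, at any width.

**Theorem 3.** *Assume (1)–(2), $D_\ell\in\{0,\infty\}$ and $\Pr(D_\ell=\infty)\asymp\ell^{-1-\beta}$. The optimal informed cost and the cost of the universal policy are both $\exp\Theta(n^{(1-\beta)/2})$ if $0<\beta<1$, and both $n^{1+\Theta(1)}$ if $\beta=1$. If $0<\beta<1$, there is $c>0$ such that every informed forward policy satisfies, for all $n\ge4$ and all $t$,*

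$$
\Pr(T_n\le t)\le t\exp(-c\,n^{1-\beta}).
$$

Together, the theorems give the following table.

| Debts | Range | Optimal expected cost |
|---|---|---|
| Power law (5) | $\alpha+\beta>1$ | $\Theta(n)$ |
| | $\alpha+\beta=1$ | $\Theta\big(n(\log n)^{1/\alpha}\big)$ |
| | $\alpha+\beta<1$ | $\Theta\big(n^{(1-\beta)/\alpha}\big)$ |
| Dead ends | $\beta>1$ | $\Theta(n)$ |
| | $\beta=1$ | $n^{1+\Theta(1)}$ |
| | $\beta<1$ | $\exp\Theta\big(n^{(1-\beta)/2}\big)$ |

For STC, the boundary between linear and diminishing returns is $\alpha=1$ [3]. Optimal resetting moves it to $\alpha+\beta=1$, and no policy moves it further.

Dead ends also describe errors that slip past the tests of their own step. Suppose that each accepted solution independently blocks the step $\mathcal L$ places later, where $\mathcal L=\infty$ means no error and has positive probability. Only the first infinite debt of a node can matter, so this is the dead-end model with $\Pr(D_\ell=\infty)=\Pr(\mathcal L=\ell\mid\mathcal L\ge\ell)$. By (4), linear cost is possible exactly when $\mathbb E[\mathcal L;\,\mathcal L<\infty]<\infty$.

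## 6 Discussion

In this model, the recursion (3) governs what resetting can achieve on a task whose steps cannot be skipped. Heavy-tailed difficulty alone does not force diminishing returns. They become unavoidable when severe obstacles too often have distant causes. The pass@$k$ curve of a step does not record this distance, so predicting the cost of long tasks also requires measuring it.

The results assume debts that are independent, additive, and distributed according to their lag alone. We have not tested these assumptions on LLMs. We have also not optimized the constants, and the testing stages behind Theorem 2(a) are far too expensive for practical use. For general laws that violate both (4) and (5), the upper and lower bounds agree only up to a power. Closing that gap and allowing correlated debts remain open.

# Supplementary Information

Write $H_\ell(x)=\mathbb E[\min(D_\ell,x);\,D_\ell<\infty]$. The functions $G_\ell$ and $H_\ell$ are nondecreasing, concave, and zero at zero. Each therefore satisfies $f(cx)\le cf(x)$ for $c\ge1$, and $f(cx)\ge cf(x)$ for $0\le c\le1$.

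We also use *comparison*. If a sequence starts at zero and satisfies (3) with $\ge$ in place of $=$, then it dominates $U$, by induction. The same holds with the inequalities reversed, and for other recursions of this form.

## Supplementary Note 1: Proof of Theorem 1

**An auxiliary recursion.** Put $R_0=V_0=0$. For $k\ge0$ define

$$
s_k=1+\mathbb E R_k,\qquad V_{k+1}=V_k+s_k,\qquad R_{k+1}=\min(R_k+D_{k+1},\,V_{k+1}).
$$

The numbers $s_k$ and $V_k$ are deterministic, and $R_k$ is a function of $D_1,\dots,D_k$. We have $R_{k-1}\le V_{k-1}\le V_k-1$, so

$$
R_k-R_{k-1}=\min(D_k,\,V_k-R_{k-1})\in[0,D_k].
$$

Since also $R_{k-1}\le Y$,

$$
1-\frac{R_{k-1}}{V_k}\ge\frac1{1+R_{k-1}}\ge\frac1{1+Y}.
$$

Independence and concavity now give

$$
s_k-s_{k-1}=\mathbb E\,G_k(V_k-R_{k-1})\ge\rho\,G_k(V_k).
$$

By comparison, $V_n\ge U(n)$.

**The value of a tree.** The height $h(u)$ of a non-root node is the number of nodes on the longest downward path starting at $u$. At any time, the debts shown to the policy are exactly the $D_{u,\ell}$ with $\ell\le h(u)$. All other debts are independent of the history.

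Suppose that an attempt at $v$ creates a node $u_1$, and let $u_2,u_3,\dots$ be its successive non-root ancestors. The nodes that acquire a new height form an initial segment $u_1,\dots,u_m$, and $u_k$ moves from height $k-1$ to height $k$. The number $m$ is determined before the attempt. The newly shown debts are $D_{u_k,k}$ for $k\le m$.

Compute $R_1,\dots,R_m$ from these debts. Give $u_k$ the *charge* $c(u_k)=R_k-R_{k-1}$, replacing its old charge. Thus $0\le c(u)\le D_{u,h(u)}$ at all times. Define

$$
\Phi=\sum_{u\ne\text{root}}\big(s_{h(u)}-c(u)\big).
$$

**Each attempt adds at most one on average.** A failure leaves $\Phi$ unchanged. The success just described changes it by

$$
s_m-R_m+\sum_{k=2}^m c_{\rm old}(u_k).
$$

The variable $R_m$ is computed from fresh debts, so $s_m-R_m$ has conditional mean 1. Each old charge is at most $D_{u_k,k-1}$, and these are distinct terms of the sum in (1) for $p(v)$. If $p(v)>0$, the mean change given a success is therefore at most $1/p(v)$. Hence every attempt raises $\Phi$ by at most 1 in conditional expectation, and

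$$
\mathbb E\,\Phi_{\min(T_n,t)}\le\mathbb E\min(T_n,t). \tag{S1}
$$

**Side branches have nonnegative value.** Group the nodes by the time at which their current charge was assigned. If the height of $u_k$ grows after the assignment above, then so do the heights of $u_{k+1},\dots,u_m$. What remains of a group is therefore an initial segment $u_1,\dots,u_r$. It contributes

$$
s_1+\dots+s_r-R_r=V_{r+1}-1-R_r\ge0 .
$$

At time $T_n$, the newest group has $m=n$. Its contribution has mean $V_{n+1}-s_n=V_n$, conditionally on the earlier history and on the final success. So (S1) gives

$$
V_n\Pr(T_n\le t)\le\mathbb E\min(T_n,t)\le t .
$$

This proves the tail bound. If $T_n$ is finite almost surely, letting $t\to\infty$ gives $\mathbb E T_n\ge V_n$. Otherwise $\mathbb E T_n=\infty$. ∎

## Supplementary Note 2: Three lemmas on nested resets

Call one execution of line 3 of $\mathrm{Extend}(u,i)$ a *visit* to step $i$. Its *base* is $j$, the depth of $u$, and its *window* is $w=i-1-j$. *Slot* $\ell$ of step $i$ holds the debt placed on that step by the node of depth $i-\ell$ on the current path. The decision of a stage will depend only on $k$, on the base, and on the outcomes of its own attempts.

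**Lemma 1 (the steps separate).** *Conditionally on the whole sequence of their windows, the visits to step $i$ evolve as follows.*

- *The first visit has window $i-1$.*
- *A visit with window $w$ starts by drawing slots $1,\dots,w$ afresh. The other slots keep the values left by the previous visit.*
- *Stage $k$ draws slots $1,\dots,\min(r_k,w)$ afresh and then makes its attempts.*

*Here fresh draws are independent of the past, and slot $\ell$ is drawn from the law of $D_\ell$.*

*Proof.* Give each step its own independent source of randomness. It supplies the outcomes of attempts at that step, and the debts on that step when they are first needed.

The first visit to step $i$ has base 0. Any later visit occurs because a reset at a step beyond $i$ cut the path back to some depth $j<i$. Rebuilding from there replaces the nodes at depths $j+1,\dots,i-1$ and no others, and the next visit to step $i$ has base $j$. Within a visit, a reset of length $r$ replaces exactly the last $r$ nodes. In both cases, the debts of the new nodes on step $i$ have not yet influenced anything.

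The course of the visits to step $i$ is thus a function of their windows and of source $i$. It determines the windows at step $i-1$, because $\mathrm{Extend}(\cdot,i-1)$ is called only from $\mathrm{Extend}(\cdot,i)$:

(∗) *A visit to step $i$ with window $w\ge1$ accounts for one visit to step $i-1$ with window $w-1$. Each of its resets of length $r\ge1$ accounts for one with window $r-1$. There are no other visits to step $i-1$.*

By downward induction, the windows at step $i$ depend only on the sources of later steps. They are therefore independent of source $i$. ∎

From now on, expectations for a single visit are taken with the sequence of windows fixed.

**Lemma 2 (counting visits).** *Let $N$ be nondecreasing with $N(0)=0$. Suppose that, for every step and every sequence of windows, each visit ends almost surely and satisfies*

$$
\mathbb E\sum_{k\ge1\text{ reached}}N\big(\min(r_k,w)\big)\le N(w+1)-N(w)-1. \tag{S2}
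$$

*Then a run makes at most $N(n)$ visits in expectation.*

*Proof.* Let $M_i$ be the number of visits to step $i$, and let $W_i$ be the sum of $N(w+1)$ over them. Then $W_n=N(n)$, and we put $W_0=0$. By (∗), a visit to step $i$ contributes $N(w)$ plus the sum in (S2) to $W_{i-1}$. Conditioning on the windows gives $\mathbb E W_{i-1}+\mathbb E M_i\le\mathbb E W_i$. By downward induction all these quantities are finite, and summing over $i$ proves the claim. ∎

For an integer $a\ge4$ put

$$
\lambda=1+\frac1a,\qquad\kappa=3a,\qquad\Lambda=\sum_{k\ge1\text{ reached}}\lambda^k,
$$

where the sum is over the stages of one visit.

**Lemma 3 (escalation).** *Let $a\ge4/\rho$, and let $X\ge0$ be a finite function of the initial slots of a visit. Given these slots, suppose that:*

- *stage 0 fails with probability at most $X$;*
- *each stage $k\ge1$ with $\lambda^k>X$, if reached, accepts with probability at least $\rho/2$.*

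*Then $\mathbb E\Lambda\le\kappa\,\mathbb E X$.*

*Proof.* Condition on the initial slots, and note that $1-\rho/2\le1-2/a\le\lambda^{-2}$.

If $X<1$, stage $k\ge1$ is reached with probability at most $X\lambda^{-2(k-1)}$. The conditional mean of $\Lambda$ is then at most $\lambda^2aX\le3aX$.

If $X\ge1$, let $k_0$ be the first index with $\lambda^{k_0}>X$. Stage $k\ge k_0$ is reached with probability at most $\lambda^{-2(k-k_0)}$. The conditional mean is then at most $(2a+1)\lambda^{k_0}\le(2a+1)\lambda X\le3aX$. ∎

## Supplementary Note 3: Patient stages

Choose $b\ge1$ and an increasing function $N$ with $N(0)=0$ and $N(1)\ge1$. A *patient run* uses

$$
r_k=\max\{0\le r\le n:N(r)<\lambda^k\},\qquad\tau_k=\lceil b\lambda^k\rceil .
$$

**Proposition 4.** *Let $a\ge4/\rho$. Suppose that, for some $S$ and all $0\le w<n$,*

$$
2+\frac\kappa b\sum_{\ell\le w}G_\ell\big(bN(\ell)\big)\le N(w+1)-N(w)\le S, \tag{S3}
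$$

*and that*

$$
\frac{\kappa(\kappa+2S)}{b}\sum_{\ell<n}H_\ell\big(bN(\ell)\big)\le1. \tag{S4}
$$

*Then the patient run has expected cost at most $2bSN(n)$.*

*Proof.* Fix a step and its sequence of windows. We prove by induction over its visits that

$$
\mathbb E\Lambda\le N(w+1)-N(w)-1\le S-1. \tag{S5}
$$

Consider a visit, and assume (S5) for all earlier ones. Let $Z$ be the sum of the slots beyond its window. These are debts that were tolerated earlier and cannot be redrawn now. At the first visit, $Z=0$.

**Tolerated debts have a small mean.** A slot $\ell>w$ holds the value left by the latest earlier visit whose window was at least $\ell$. Suppose that, during that visit, a fresh value $D$ stays in the slot for at most $t$ attempts. It is left there only if one of these attempts succeeds. Given $D$, this has probability at most $\min(1,t/(1+D))$, which is zero if $D=\infty$. The draw therefore contributes at most $H_\ell(t)$ to the mean of the value left.

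The initial draw stays during the stages with $\lambda^k\le N(\ell)$. These last at most $2(a+1)bN(\ell)\le\kappa bN(\ell)$ attempts. Each later stage $k$, if reached, makes a new draw that stays for at most $\tau_k\le2\lambda^kbN(\ell)$ attempts. By concavity and (S5) for that visit, the value left has mean at most

$$
(\kappa+2\,\mathbb E\Lambda)\,H_\ell(bN(\ell))\le(\kappa+2S)\,H_\ell(bN(\ell)).
$$

Summing over $\ell$ and using (S4) gives $\mathbb E Z\le b/\kappa$.

**The visit escalates little.** Write $D_1,\dots,D_w$ for the initial slots within the window, and put

$$
X=\frac1b\Big(Z+\sum_{\ell\le w}\min\big(D_\ell,\,bN(\ell)\big)\Big).
$$

Let $k\ge0$ satisfy $\lambda^k>X$. A slot $\ell\le w$ that stage $k$ does not redraw still has its initial value, and $N(\ell)\ge\lambda^k>X$. Its term in $X$ is therefore not truncated. Hence all the slots that stage $k$ keeps sum to at most $bX<\tau_k$.

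With total debt $A$, the chance of a success within $\tau$ attempts is at least $\tau/(\tau+A)$, by Bernoulli's inequality. So stage 0 fails with probability at most $X$ when $X<1$, and this bound is trivial when $X\ge1$. For $k\ge1$, let $Y'$ be the sum of the redrawn slots. The stage accepts with probability at least

$$
\mathbb E\,\frac{\tau_k}{2\tau_k+Y'}\ge\frac12\,\mathbb E\,\frac1{1+Y'}\ge\frac\rho2 .
$$

Lemma 3 gives

$$
\mathbb E\Lambda\le\kappa\,\mathbb E X\le1+\frac\kappa b\sum_{\ell\le w}G_\ell\big(bN(\ell)\big),
$$

and (S3) yields (S5). In particular, the visit ends almost surely.

Since $N(r_k)<\lambda^k$, (S5) implies (S2), so there are at most $N(n)$ visits in expectation. Conditionally on the windows, each makes at most $2b(1+\mathbb E\Lambda)\le2bS$ attempts in expectation at its own step. ∎

## Supplementary Note 4: Testing stages

For very heavy tails, tolerated debts can violate (S4). We avoid this by measuring the total debt and accepting it only below a threshold that increases with the base.

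**Proposition 5.** *There is a blind policy with $\mathbb E T_n\le(2U(n))^{C/\rho^2}$ in every model satisfying (1)–(2), where $C$ is absolute.*

*Proof.* We first use parameters that depend on the laws, and then search for them.

**Step 1: a price for resets.** Let $a=\lceil4/\rho\rceil\le5/\rho$ and $q_\ell=\Pr(D_\ell>U(n))$. For $z\ge0$ define

$$
N_z(0)=0,\qquad N_z(m+1)-N_z(m)=1+z\sum_{\ell\le m}q_\ell N_z(\ell).
$$

For $\ell\le n$ we have $G_\ell(U(\ell))\ge q_\ell U(\ell)$. Comparison gives $N_\rho(n)\le U(n)$.

Taking differences gives $N_z(m+1)=(2+zq_m)N_z(m)-N_z(m-1)$. Hence $N_z(n)=\det(J+zQ)$, where $Q=\operatorname{diag}(q_1,\dots,q_{n-1})$ and $J$ is tridiagonal with 2 on the diagonal and $-1$ beside it. The matrix $J$ is positive definite with determinant $n$. Thus

$$
N_z(n)=n\prod_\mu(1+z\mu),
$$

where $\mu\ge0$ runs over the eigenvalues of $J^{-1/2}QJ^{-1/2}$. For $z\ge\rho$ we have $1+z\mu\le(1+\rho\mu)^{z/\rho}$. The function $N:=N_{4\kappa}$ therefore satisfies

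$$
N(n)\le U(n)^{60/\rho^2}. \tag{S6}
$$

Say that a nondecreasing schedule $0=r_0\le r_1\le\cdots\le n$ *fits* if, for all $k\ge1$,

$$
N(r_k)\le4\lambda^k,\qquad r_k\ge\ell\ \text{ whenever }\ell\le n\text{ and }N(\ell)\le\lambda^k .
$$

**Step 2: one run.** Take a schedule that fits and a power of two

$$
B=2^K\ge\max\{16,\;5/\rho,\;U(n),\;N(n)\}. \tag{S7}
$$

In particular $B\ge n$. In a visit with base $j$, put

$$
p_+=\frac1{1+(2j+1)nB},\qquad p_-=\frac1{1+(2j+2)nB}.
$$

Each stage performs a *test*. It makes $B^{12}$ attempts and accepts if the frequency of success exceeds $(p_++p_-)/2$. An accepting stage has thus produced a child.

A test *errs* if it rejects when $p(v)\ge p_+$ or accepts when $p(v)\le p_-$. Since $p_+-p_-\ge1/(9B^4)$, Hoeffding's inequality bounds its conditional probability of error by $e^{-B^4/162}$. We analyze the ideal run in which errors are overruled, with a child supplied if necessary. Lemmas 1–3 apply to it, and it agrees with the real run until the first error.

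In the ideal run, the slots beyond the window of a visit with base $j$ sum to at most $2jnB$. For $j=0$ there are no such slots. For $j\ge1$, consider the latest earlier visit to this step with a base $j'<j$. It accepted a total debt below $(2j'+2)nB\le2jnB$. All visits since then had base at least $j$, so they did not change the slots in question.

Consequently, a stage accepts whenever no slot within the window exceeds $B$. Using the initial slots, put

$$
X=\sum_{\ell\le w}N(\ell)\,\mathbf 1\{D_\ell>B\}.
$$

Stage 0 can fail only if $X\ge1$. A stage $k\ge1$ with $\lambda^k>X$ redraws every slot of the window that initially exceeded $B$, and the slots it keeps have their initial values. It therefore accepts with probability at least

$$
\Pr(Y\le B)\ge\rho-\frac1{1+B}\ge\frac\rho2 .
$$

By Lemma 3,

$$
4\,\mathbb E\Lambda\le4\kappa\sum_{\ell\le w}q_\ell N(\ell)=N(w+1)-N(w)-1 .
$$

This implies (S2), so the expected number of visits is at most $N(n)\le B$. Conditionally on the windows, each visit has at most $1+\mathbb E\Lambda\le B$ tests in expectation. The ideal run thus has at most $B^2$ tests in expectation.

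Abandon the real run after $8B^2$ tests. It then costs at most $8B^{14}$, and it fails with probability at most $1/8+8B^2e^{-B^4/162}\le1/4$.

**Step 3: few schedules suffice.** Extend $N$ from $\{0,\dots,n\}$ to $[0,\infty)$ by linear interpolation, continuing the last piece. It is convex, with $N(1)=1$ and slopes in $[1,B]$. For $0\le m\le K$ let

$$
I_m=\big[N^{-1}(2^m),\,N^{-1}(2^{m+1})\big].
$$

The numbers $2^{-m}|I_m|$ are nonincreasing and lie in $[2^{-K},1]$. Let $\delta_m=2^{m-e_m}$, with $e_m$ an integer, be the largest power of two not exceeding $|I_m|$. Then $0\le e_0\le\dots\le e_K\le K$, which leaves at most $4^K$ possibilities for $(\delta_m)$.

Choose a multiple $t_m$ of $\delta_m$ in $I_m$. Since $t_0\in[1,2]$, it has at most $2/\delta_0$ possible values. Also $0\le t_{m+1}-t_m\le6\delta_m$. Given $t_m$, there are therefore at most $6\delta_m/\delta_{m+1}+1\le8\delta_m/\delta_{m+1}$ possible values of $t_{m+1}$. The product telescopes, and $\delta_K\ge1$. So $(t_m)$ belongs to a list of at most $2\cdot4^K8^K=2B^5$ nondecreasing sequences, and this list depends only on $K$.

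Given $(t_m)$ and $a$, put $r_0=0$ and, for $k\ge1$,

$$
r_k=\min(n,\lfloor t_m\rfloor),\qquad m=\min\big(K,\lceil k\log_2\lambda\rceil\big).
$$

For the sequence chosen above, $N(r_k)\le2^{m+1}\le4\lambda^k$. If $\ell\le n$ and $N(\ell)\le\lambda^k$, then $N(\ell)\le2^m$, so $\ell\le r_k$. The schedule fits.

**Step 4: the search.** For $K=4,5,\dots$, set $B=2^K$. Make 12 independent runs from the root for each $a\in\{4,\dots,B\}$ and each sequence on the list. This round costs at most $192B^{20}$. Once (S7) holds, a round fails with probability at most $4^{-12}=2^{-24}$. Summing a geometric series, the expected cost is at most an absolute constant times $B_0^{20}$, where $B_0$ is the least power of two satisfying (S7). The claim follows from (S6). ∎

## Supplementary Note 5: Proof of Theorem 2

**The universal policy.** The policy interleaves a fixed countable list of threads. Thread $m\ge1$ receives the attempts whose index is an odd multiple of $2^{m-1}$, so it is slowed down by a factor of at most $2^m$.

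The first thread is the policy of Proposition 5. There is one further thread for each pair of integers $a\ge4$ and $L\ge2$. It sets

$$
N(\ell)=\ell\,L^{\min(\ell,L)},\qquad S=L^{L+1},
$$

and makes patient runs from the root with $b=1,2,4,\dots$. Each run is abandoned after $8bSN(n)$ attempts. Different runs are independent, because the root carries no debts. Note that

$$
L^{\min(w+1,L)}\le N(w+1)-N(w)\le S. \tag{S8}
$$

Suppose that $a\ge4/\rho$ and that (S3) and (S4) hold at some $b_0\ge1$. By concavity they hold for all $b\ge b_0$. By Proposition 4 and Markov's inequality, each such run finishes with probability at least $3/4$. The run lengths double, so

$$
\mathbb E T_n\le C_{a,L}\,b_0\,n. \tag{S9}
$$

**Part (a)** follows from Proposition 5. For the other parts, fix $a=\lceil4/\rho\rceil$.

**Part (b).** Since $U(\ell)\ge\ell$, (3) gives $U(m+1)-U(m)\ge\rho\sum_{\ell\le m}G_\ell(\ell)$. If (4) fails, these increments tend to infinity, and so does $U(n)/n$.

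Now let $\Sigma=\sum_\ell G_\ell(\ell)$ be finite. By concavity, $G_\ell(bN(\ell))/b\le L^{\min(\ell,L)}G_\ell(\ell)$. Separating the terms with $\ell<L$ from the rest, the left side of (S3) is at most

$$
L^{\min(w+1,L)}\Big(\frac{2+\kappa\Sigma}{L}+\kappa\sum_{\ell\ge L}G_\ell(\ell)\Big).
$$

Fix $L$ so large that the bracket is at most 1. By (S8), condition (S3) then holds for all $b\ge1$ and all $n$. Next,

$$
\frac1b\sum_{\ell\ge1}H_\ell(bN(\ell))=\sum_{\ell\ge1}\mathbb E\big[\min(D_\ell/b,\,N(\ell));\,D_\ell<\infty\big].
$$

At $b=1$ this is at most $L^L\Sigma$, so it tends to zero as $b\to\infty$ by dominated convergence. Thus (S4) holds at some $b_0$ independent of $n$, and (S9) gives linear cost.

**Part (c).** Put $A_m=1+\sum_{\ell\le m}\pi_\ell\ell^{1-\alpha}$. Integrating (5) gives $G_\ell(x)\asymp\pi_\ell x^{1-\alpha}$ for $x\ge1$.

For the upper bound take $L=2$. Then $N(\ell)\le4\ell$, and the increments of $N$ are $2,6,4,4,\dots$. Moreover,

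$$
\frac1b\sum_{\ell<n}G_\ell(bN(\ell))=O(b^{-\alpha}A_n).
$$

Since $H_\ell\le G_\ell$, both (S3) and (S4) hold at some $b_0=O(A_n^{1/\alpha})$. By (S9), $\mathbb E T_n=O(nA_n^{1/\alpha})$.

For the lower bound put $\sigma_m=U(m+1)-U(m)$. This sequence is nondecreasing, so

$$
U(\ell)\ge\frac\ell2\,\sigma_{\lfloor\ell/2\rfloor}. \tag{S10}
$$

Because $\pi$ is nonincreasing, terms $2j$ and $2j+1$ of the sum defining $A$ total at most five times term $j$. Hence $A_\ell\le(5+\pi_1)A_{\lfloor\ell/2\rfloor}$.

We show by induction that $\sigma_m\ge\delta A_m^{1/\alpha}$ for a small constant $\delta\le1$. This holds at $m=0$. If it holds below $m$, then (3) and (S10) give, with $c>0$ independent of $\delta$ and $m$,

$$
\sigma_m\ge1+c\,\delta^{1-\alpha}\sum_{\ell\le m}(A_\ell-A_{\ell-1})A_\ell^{1/\alpha-1}
\ge1+c\alpha\,\delta^{1-\alpha}\big(A_m^{1/\alpha}-1\big).
$$

Taking $\delta^\alpha\le c\alpha$ completes the induction. By (S10), $U(n)=\Omega(nA_n^{1/\alpha})$. Theorem 1 gives $U(n)\le\mathbb E T_n$, which finishes the proof. ∎

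## Supplementary Note 6: Proof of Theorem 3

Put $\pi_\ell=\Pr(D_\ell=\infty)$. Then $G_\ell(x)=\pi_\ell x$, and (3) becomes

$$
U(\ell+1)-2U(\ell)+U(\ell-1)=\rho\,\pi_\ell\,U(\ell). \tag{S11}
$$

Recursions of a similar kind produce the square root in the exponent for randomized linear programming [11]. By Theorems 1 and 2(a), it suffices to estimate $U$.

**The case $0<\beta<1$.** Put $\gamma=(1-\beta)/2$. For some $c_0>0$, we have $\pi_\ell\ge c_0n^{-1-\beta}$ whenever $\ell\le n$. Define $\omega>0$ by $2\cosh\omega-2=\rho c_0n^{-1-\beta}$. Comparison gives

$$
U(n)\ge\frac{\sinh(n\omega)}{\sinh\omega}\ge e^{(n-1)\omega},
$$

and $n\omega\asymp n^\gamma$.

For the upper bound let $f(x)=x\exp(Mx^\gamma)$. With $y=Mx^\gamma$, we have $f''(x)\ge\gamma^2y^2e^y/x>0$. For $\ell\ge1$ it follows that

$$
f(\ell+1)-2f(\ell)+f(\ell-1)\ge\frac12\min_{[\ell,\ell+1]}f''\ge\frac{\gamma^2M^2}{4}\,\ell^{-1-\beta}f(\ell).
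$$

For a large constant $M$, this is at least $\rho\pi_\ell f(\ell)$. Also $f(0)=0$ and $f(1)\ge1$. Summing and comparing gives $U\le f$. Hence $\log U(n)\asymp n^\gamma$.

**The case $\beta=1$.** Since $U(\ell)\le\ell\sigma_{\ell-1}$, (S11) gives $\sigma_\ell\le(1+O(1/\ell))\sigma_{\ell-1}$. So $U$ grows at most polynomially. Summing (S11) over $2m<\ell\le4m$ and using (S10) gives $\sigma_{4m}\ge(1+c_1)\sigma_m$ for a constant $c_1>0$. Thus $U(n)=n^{1+\Theta(1)}$.

**Forward policies.** Let $m=\lfloor n/2\rfloor$. In each pass from the root, consider the moment just before the first attempt at a node of depth $m$. The pass will create no further nodes of depth $m$, and it has seen no debt on any step beyond $m+1$.

A given node of depth $m$ can be extended to depth $n$ only if no node on its path places an infinite debt on steps $m+2,\dots,n$. The conditional probability of this is

$$
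\prod_{j=1}^{m}\ \prod_{i=m+2}^{n}(1-\pi_{i-j})\le\exp\big(-c_0\,m(n-m-1)\,n^{-1-\beta}\big)\le\exp(-c\,n^{1-\beta})
$$

for $n\ge4$. Within $t$ attempts, all passes together create at most $t$ nodes of depth $m$. A union bound over these nodes completes the proof. ∎
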